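# SBIQ: Range Sweeping Gives Sharp Rates for Federated Learning with Biased Quantizers

Claude

*Autonomous unpublished manuscript*

## Abstract

Deterministic quantizers make Federated Learning (FL) cheap to run, but their bias leaves an error floor when clients keep no memory. Gai, Yang, Ren and Zhou state an $O(1/T)$ rate for Bisection Interval Quantization (BIQ) under a condition that forces the bias to decay. We show that their algorithm can fail to converge at every fixed resolution $b$. We then propose Swept BIQ (SBIQ), which keeps the BIQ encoder, moves its range through a deterministic schedule, and changes the decoding and server update. For every $b\ge2$, SBIQ converges with heterogeneous stateless clients and partial participation. With $s$ identical clients per round, its squared error is asymptotically $O\big((1+\frac{\log d}{b})\frac{\sigma^2}{\mu^2sT}\big)$, and we prove a matching lower bound. With exact local gradients and heterogeneous clients, the error after $K$ rounds is $O(1/K^2)$, whereas the known rate for independent unbiased quantization without control variates is $O(1/K)$. We also give non-convex guarantees.

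## Introduction

In FL (McMahan et al. 2017), clients repeatedly upload model updates, and quantization shortens these uploads. Most convergence theory assumes an unbiased quantizer (Alistarh et al. 2017; Reisizadeh et al. 2020). Biased quantizers can stall or diverge (Beznosikov et al. 2023; Li and Li 2023). Error feedback repairs this, but each client must then store a model-sized vector between its appearances.

Gai et al. propose to control the bias through the quantization range alone. Their Theorems 1 and 2 state rates $O(1/T)$ and $O(1/\sqrt T)$ for strongly convex and non-convex objectives. Both bounds contain the bias of each round. However, shrinking the range along with the update keeps the bias proportional to the step size, so its effect persists. Can a deterministic quantizer of fixed resolution converge without client memory, and at what rate?

Our answer is to let every message be strongly biased and to choose ranges so that the biases cancel across messages.

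**Our Contribution.** First, we prove both rates for the BIQ encoder at every fixed $b\ge2$, with no hypothesis on the bias and no symmetry of the noise (Theorems 1 and 2). Second, we show that deterministic scheduling improves on independent unbiased rounding under heterogeneity. It replaces the coefficient $\sigma^2+\zeta^2$ by $\sigma(\sigma+\zeta)$, where $\zeta$ measures heterogeneity. Third, we determine the minimax error of fixed-length coordinatewise quantization, jointly in the dimension, resolution, header length and horizon (Theorem 3). Fourth, we show that the product $\sigma\zeta$ is unavoidable for BIQ messages (Theorem 4).

## Problem Definition

**Federated Learning.** We minimize $f=\frac1N\sum_{n=1}^Nf_n$ over $\mathbb R^d$. In each of $K$ independent rounds, the server draws an ordered uniform sample of $s$ distinct clients. A drawn client receives a model $y$ and computes

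$$\theta^0=y,\qquad \theta^{t+1}=\theta^t-\alpha\hat\nabla f_n(\theta^t)\quad(0\le t<\tau),\qquad x=\frac{y-\theta^\tau}{\alpha\tau}.$$

It uploads a code for $x$ and retains nothing. We write $T=K\tau$. The letters $C,c$ denote positive absolute constants that may change between occurrences.

**BIQ.** Given a range $R$, the BIQ encoder bisects $[-R,R]$ a total of $b$ times for each coordinate. Its output is equivalent to the comparisons $\mathbf 1\{x_j>kh\}$ for integers $|k|<2^{b-1}$, where $h=R/2^{b-1}$. Inputs outside the range fall in an extreme cell. The client sends these $bd$ bits and $R$. FedBIQ, Algorithm 2 of Gai et al., encodes $u=\theta^\tau-y$, decodes cells to their midpoints, and adds the average decoded update to the model.

**Proposition 1.** *For every $b\ge1$ there is a strongly convex quadratic problem with identical clients, bounded noise and $\tau=1$ with the following property. If $\sum_k\alpha_k=\infty$ and the ranges satisfy $\|u\|_\infty\le R\le C_R\|u\|$ for some fixed $C_R$, then the mean squared error of FedBIQ does not tend to zero.*

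This covers the ranges prescribed after Theorem 1 of Gai et al., so the algorithm itself must change.

## Swept Bisection Interval Quantization

We describe SBIQ and then analyze its error and convergence. All proofs are in the appendix.

### SBIQ Encoding Process

Fix $b\ge2$. Unless stated otherwise, put

$$\ell=b-1,\qquad \omega=1+\Big\lceil\frac{\log_2d}{2\ell}\Big\rceil,\qquad \lambda=\|x\|,\qquad \delta=\lambda/\sqrt d .$$

A *sweep* of integer precision $P\ge1$ has $M=\omega P$ *slots* $i=(m,p)$, where $0\le m<\omega$ and $1\le p\le P$. In slot $(m,p)$ the client runs the BIQ encoder with $R=2^{b-1}h$, where

$$h=\delta p/P\quad(m=0),\qquad h=\delta\,2^{(m-1)\ell}(1+p/P)\quad(m\ge1).$$

The range is often smaller than $\|x\|_\infty$. The server recovers $\delta$ from $R$ and the slot.

### SBIQ Decoding Process

Let $\chi_t(v)=\mathbf 1\{v>t\}-\mathbf 1\{v\le-t\}$, applied coordinatewise. The code determines $\chi_{2^kh}(x)$ for $0\le k<\ell$. The server outputs $Q_i(0)=0$ and otherwise

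$$Q_{0,p}(x)=\omega\delta\,\chi_h(x),\qquad Q_{m,p}(x)=\omega\delta\sum_{k=0}^{\ell-1}2^{(m-1)\ell+k}\chi_{2^kh}(x)\quad(m\ge1).$$

During a *stage* of precision $P$, the server holds $y$ and a step size $\alpha\le1/(2\tau LP)$ fixed, where $L$ is the smoothness constant. It numbers the slots $1,\dots,M$ and estimates $\nabla f(y)$ by one of two rules.

- **Pooled rule.** The stage lasts $\lceil M/s\rceil$ rounds. The $i$-th drawn client takes slot $i$, for $i\le M$. The estimate $g$ is the average of the $M$ decoded messages.
- **Per-client rule.** The stage lasts $\lceil4MN/s\rceil$ rounds. A client takes slot $i$ on its $i$-th appearance, for $i\le M$. The estimate $g$ is the sum of the decoded messages divided by $NM$. The server keeps one counter per client.

A stage takes at most $1+\rho P$ rounds, where $\rho=\omega/s$ for the pooled rule and $\rho=4\omega N/s$ for the per-client rule.

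### Error Analysis

Each $Q_i$ is deterministic and biased, but the average $\bar Q=\frac1M\sum_iQ_i$ is accurate.

**Lemma 1.** *For any $\lambda>0$ and any integer $\omega\ge1$,*

$$\|\bar Q(x)-x\|\le\frac{\|x\|+\lambda}{P}+\|x\|\,\mathbf 1\{\|x\|_\infty>\delta2^{(\omega-1)\ell}\},\tag{1}$$

$$\frac1M\sum_i\|Q_i(x)\|^2\le\omega(\lambda^2+4\|x\|^2).\tag{2}$$

*With the default parameters these bounds equal $2\|x\|/P$ and $5\omega\|x\|^2$, and*

$$\frac1M\sum_i\|Q_i(x)-Q_i(x')\|^2\le48\omega\Big(\|x-x'\|^2+\|x'\|\|x-x'\|+\frac{\|x'\|^2}{P}\Big).\tag{3}$$

For $d=2.5\cdot10^7$ and $b=3$, the second-moment factor $5\omega$ is 40. The corresponding worst-case bound for fixed-length QSGD is $1+\sqrt d/3\approx1668$.

### Convergence Analysis

**Assumption 1.** Each $f_n$ is $L$-smooth.

**Assumption 2.** Each call to $\hat\nabla f_n(\theta)$ is a fresh draw from a law depending only on $(n,\theta)$, as in minibatch sampling. Its mean is $\nabla f_n(\theta)$ and its variance is at most $\sigma^2$.

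**Assumption 3.** Each $f_n$ is convex, and $f$ is $\mu$-strongly convex with minimizer $\theta^*$. We define $\kappa=L/\mu$ and $\zeta^2=\frac1N\sum_n\|\nabla f_n(\theta^*)\|^2$.

**Assumption 4.** The infimum $f^*$ of $f$ is finite, and $\frac1N\sum_n\|\nabla f_n\|^2\le\zeta^2+\beta^2\|\nabla f\|^2$ for some $\zeta\ge0$ and $\beta\ge1$.

Write $\nu=\sigma/\sqrt\tau$, $V=\nu^2+\zeta^2$ and $\Delta=f(\theta_0)-f^*$. Let $\Pi$ be the projection onto a closed convex set $\mathcal X$ containing $\theta_0$ and $\theta^*$. The choice $\mathcal X=\mathbb R^d$ is allowed. Let $C_1$ be a sufficiently large absolute constant.

> **Algorithm 1: FedSBIQ.**
>
> Set $a=(2\kappa)^{-1/2}$, $P_{\min}=\lceil C_1/a\rceil$, $\bar P=aK/(16\rho)$, $I=\lfloor K/(2+4\rho P_{\min})\rfloor$ and $z_0=\theta_0$. For $t=0,\dots,I-1$:
>
> 1. Set $y_t=(\theta_t+az_t)/(1+a)$ and $P_t=P_{\min}+\lceil\bar P(1-a/8)^{I-1-t}\rceil$.
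> 2. Obtain $g_t$ from a stage of precision $P_t$ at $y_t$.
> 3. Set $z_{t+1}=\Pi\big((1-a)z_t+ay_t-\frac a\mu g_t\big)$ and $\theta_{t+1}=(1-a)\theta_t+az_{t+1}$.
>
> Output $\hat\theta=\theta_I$.

**Theorem 1 (Strongly Convex Objectives).** *Under Assumptions 1 to 3, Algorithm 1 uses at most $K$ rounds. Let $E_K=4\Delta\exp\big(-cK/(\sqrt\kappa+\rho\kappa)\big)$. The pooled rule gives*

$$\mathbb Ef(\hat\theta)-f^*\le E_K+C\frac{\omega V}{\mu sK}.\tag{4}$$

*The per-client rule gives*

$$\mathbb Ef(\hat\theta)-f^*\le E_K+C\frac{\omega\nu\sqrt V}{\mu sK}+C\frac{\kappa\omega^2N^2V}{\mu s^2K^2}.\tag{5}$$

*Multiplying either bound by $2/\mu$ bounds $\mathbb E\|\hat\theta-\theta^*\|^2$.*

The algorithm needs no knowledge of $\sigma$, $\zeta$ or $\Delta$. For identical clients, the last term of (4) is $C\omega\sigma^2/(\mu sT)$, a linear speedup in both $s$ and $\tau$. For $\sigma=0$, bound (5) is $O(1/K^2)$ at any level of heterogeneity.

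**Theorem 2 (Non-convex Objectives).** *Under Assumptions 1, 2 and 4, run $I=\lfloor K/(1+\rho P)\rfloor$ stages with $y_t=\theta_t$ and $\theta_{t+1}=\theta_t-g_t/L$, with $P$ as in Appendix C. Draw $\hat\theta$ uniformly from $\theta_0,\dots,\theta_{I-1}$, or take $\theta_0$ if $I=0$. Then*

$$\mathbb E\|\nabla f(\hat\theta)\|^2\le C\frac{L\Delta(1+\rho\beta^2)}K+C\begin{cases}\big(\frac{\omega L\Delta V}{sK}\big)^{1/2}&\text{(pooled)},\\[4pt] \big(\frac{\omega L\Delta\nu\sqrt V}{sK}\big)^{1/2}+\big(\frac{\omega NL\Delta\sqrt V}{sK}\big)^{2/3}&\text{(per-client)}.\end{cases}$$

For lower bounds we must count the bits of the range, since one real number can encode the whole update. A *code* is a list of $d$ partitions of $\mathbb R$, one for each coordinate. In a *$(b,r)$-protocol*, the server chooses $y$, $\alpha$ and a menu of $2^r$ codes for each drawn client, using all earlier messages. The client picks a code by any rule based on its data from that round. It sends an $r$-bit header naming the code, followed by the cell of each $x_j$. Shared and private randomness are allowed, and the server's output is arbitrary. We consider two classes:

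- *Uniform codes* use $2^b-1$ equally spaced thresholds, with any center and spacing in each coordinate. This class contains BIQ. Put $\ell=b-1$.
- *General codes* use any partitions into at most $2^b$ Borel sets. Put $\ell=2^{b-1}-1$.

**Theorem 3 (Minimax Rate).** *Let $b\ge2$, $0\le r\le\sqrt d$, $\sigma>0$ and $D\ge2\nu/\mu$. Consider problems with identical clients that satisfy Assumptions 1 to 3 and $\|\theta_0-\theta^*\|\le D$. For $K\ge K_0(d,s,\kappa,LD/\nu)$ and either class of codes,*

$$\inf_{(b,r)\text{-protocols}}\ \sup_{\text{problems}}\ \mathbb E\|\hat\theta-\theta^*\|^2\asymp\Big(1+\frac{\log d+2^{-r}\log(sK)}{\ell}\Big)\frac{\sigma^2}{\mu^2sT},\tag{6}$$

*with absolute constants. Deterministic sweeps attain the upper bound. Moreover, for every $r$, protocols with arbitrary $r$-bit messages have worst-case error at least $c\,2^{-r}\log(sK)\,\sigma^2/(\mu^2sT)$.*

Thus random rounding, adaptive ranges and other decoders cannot improve (4) by more than a constant in this model. A header of $\log_2\log(sK)$ bits suffices for the $1/T$ rate. Sending no range at all costs only a logarithm.

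**Theorem 4 (Heterogeneous Clients).** *Let $\tau=1$, $N$ be even, $L\ge3\mu$, $0<10\sigma\le\zeta\le d^{1/4}\sigma$, $r\le\sqrt d$ and $sK\ge(\zeta/\sigma)\log d$. Take any $(b,r)$-protocol in which every code is the BIQ code for some range. There is a problem satisfying Assumptions 1 to 3, with heterogeneity $\zeta$ and $\|\theta_0-\theta^*\|\le\sigma/\mu$, on which*

$$\mathbb E\|\hat\theta-\theta^*\|^2\ge c\,2^{-b}\,\frac{\sigma\zeta\log d}{\mu^2sK}.$$

For fixed $b$ this matches the $1/K$ term of (5). Appendix E shows that (5) needs only a header of logarithmic length.

## Related Work

**Biased Compression in FL.** General analyses of biased SGD give convergence to a neighborhood (Ajalloeian and Stich 2020; Li and Li 2023). Exact convergence is known with large batches or symmetric noise (Bernstein et al. 2018; Jakovetić et al. 2023). Methods with a stored vector per client remove both the compression factor and heterogeneity from the leading term (Gao, Islamov, and Stich 2024; Huang, Li, and Li 2024). Our results concern clients without this memory.

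**Quantizer Design.** Independent unbiased quantizers of relative variance $q$ contribute a term $qV/(\mu sK)$ (Stich 2020), which persists when $\sigma=0$. Sadiev et al. (2022) use control variates to remove such compression noise. At fixed $b$, fixed-length QSGD has $q$ of order $\sqrt d$. Variable-length coding and rotations give constant $q$ (Alistarh et al. 2017; Vargaftik et al. 2022), and lie outside the model of (6).

If a transform is allowed, sweeping also attains a constant factor. By Kashin's representation (Lyubarskii and Vershynin 2010), there is a $d\times2d$ matrix $U$ of operator norm one such that every $x$ equals $Ux'$ with $\|x'\|_\infty\le C_2\|x\|/\sqrt{2d}$, where $C_2$ is absolute. Encode $x'$ with $\lambda=C_2\|x\|$ and $\omega=1$, and apply $U$ after decoding. Inequalities (1) and (2), which are all that the pooled proofs use, then give the pooled bounds with $\omega=1$.

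Several ingredients of SBIQ have precedents. Luo (2005) divides bit positions among sensors. Lau and Scarlett (2026) use random thresholds on a geometric grid, and Jiang, Gao, and Cai (2026) use finite threshold grids driven by shared bits. Zukerman, Hamoud, and Levy (2025) debias compressors by sampling a level. Suresh et al. (2022) stratify thresholds across clients and obtain a deviation-times-range error, the analogue of our term $\nu\sqrt V$. Our server step is that of Ghadimi and Lan (2012), used with state-dependent variance as in Woodworth and Srebro (2021).

**Lower Bounds.** The closest work is Lau and Scarlett (2026). They prove a logarithmic penalty for scalar one-bit mean estimation under finite variance, and a range-times-deviation bound for non-adaptive thresholds. Theorem 3 adds the sharp dependence on $b$, $r$ and $d$. Theorem 4 allows adaptive ranges. Mayekar and Tyagi (2020) give fixed-length upper bounds using about $\log\log T$ bits for the norm. Our Fisher information argument follows the method of Barnes, Han, and Özgür (2020).

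## Conclusion

Two deterministic bits per coordinate suffice for exact convergence of FL with stateless clients. With a short header, the cost of the BIQ format is a factor $\Theta(1+\log d/b)$. We do not claim that the transient terms or the non-convex bounds are optimal, and the dependence on $b$ and $\tau$ in Theorem 4 remains open. We have not evaluated SBIQ experimentally.

# Appendix

## A Proofs for the Quantizers

### A.1 Proof of Proposition 1

Take $d=2^b+1$ and $f_n(\theta)=\|\theta\|^2/2$. Let the stochastic gradient be $\theta+\mathbf 1-de_J$, with $J$ uniform on $\{1,\dots,d\}$.

If $\|\theta\|_\infty<1$, the update $u$ has one positive coordinate and $2^b$ negative ones. Also $R\ge\|u\|_\infty\ge\alpha2^{b-1}$. Midpoint decoding preserves signs and gives magnitudes between $R/2^b$ and $(2^b-1)R/2^b$. The decoded coordinates therefore sum to at most $-R/2^b\le-\alpha/2$.

If $\|\theta\|_\infty\ge1$, they sum to at most $dR\le C'\alpha\|\theta\|^2$, where $C'$ depends only on $d$ and $C_R$. Hence the global iterates satisfy

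$$\mathbb E\langle\mathbf 1,\theta_{k+1}-\theta_k\rangle\le\alpha_k\big(-\tfrac12+(C'+\tfrac12)\mathbb E\|\theta_k\|^2\big).$$

If $\mathbb E\|\theta_k\|^2\to0$, then $\mathbb E\langle\mathbf 1,\theta_k\rangle\to-\infty$, a contradiction. ∎

### A.2 Proof of Lemma 1

Over one sweep, the decoder uses each threshold in

$$\mathcal G=\{\delta p/P\}\cup\{\delta2^k(1+p/P):0\le k<(\omega-1)\ell\},\qquad1\le p\le P,$$

exactly once. Let $t^-$ be the predecessor of $t$ in $\mathcal G\cup\{0\}$. The decoder's weights give

$$\bar Q(x)=\sum_{t\in\mathcal G}(t-t^-)\chi_t(x).$$

This sum telescopes, so $\bar Q$ rounds each coordinate toward zero to an adjacent grid point. The error is at most $\max(\delta,|x_j|)/P$ if $|x_j|\le\max\mathcal G=\delta2^{(\omega-1)\ell}$, and at most $|x_j|$ otherwise. This proves (1).

For each $p$ and $j$,

$$|Q_{0,p}(x)_j|\le\omega\delta,\qquad\sum_{m\ge1}|Q_{m,p}(x)_j|\le\omega\sum_{k\ge0:\ \delta2^k\le|x_j|}\delta2^k\le2\omega|x_j|.\tag{7}$$

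Squaring, summing over $p$ and $j$, and dividing by $M$ gives (2). With the default parameters $\max\mathcal G\ge\|x\|$, so the indicator in (1) vanishes.

For (3), the case where an input is zero follows from (2). Otherwise put $u=x/\|x\|$ and $u'=x'/\|x'\|$. Unit vectors share the same $\delta$, and for fixed $\delta$ every $Q_i$ is coordinatewise nondecreasing. So the differences $Q_i(u)_j-Q_i(u')_j$ have a common sign as $i$ varies. By (7), Cauchy–Schwarz and (1),

$$\frac1M\sum_i\|Q_i(u)-Q_i(u')\|^2\le2\omega\sum_j(\delta+|u_j|+|u'_j|)\,|\bar Q(u)_j-\bar Q(u')_j|\le6\omega\Big(\|u-u'\|+\frac4P\Big).$$

Positive homogeneity gives

$$Q_i(x)-Q_i(x')=(\|x\|-\|x'\|)Q_i(u)+\|x'\|(Q_i(u)-Q_i(u')).$$

Now (3) follows from (2) and $\|x'\|\|u-u'\|\le2\|x-x'\|$. ∎

## B Proof of Theorem 1

In Lemmas 2 to 4, expectations are conditional on the start of the stage. Write

$$G_n=\|\nabla f_n(y)\|,\qquad W=\nu^2+\frac1N\sum_nG_n^2,\qquad e=g-\nabla f(y).$$

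### B.1 Proof of Lemma 2

**Lemma 2.** *The update of client $n$ is $x=\nabla f_n(y)+\xi+\eta$, where $\mathbb E\xi=0$, $\|\xi\|_{L^2}\le\nu$ and $\|\eta\|_{L^2}\le(G_n+\nu)/P$.*

*Proof.* Let $\xi$ be the average of the $\tau$ gradient noises, which are martingale differences. Let $\eta$ be the average of $\nabla f_n(\theta^t)-\nabla f_n(y)$. The finite quantity $\Gamma=\max_{t\le\tau}\|\theta^t-y\|_{L^2}$ satisfies

$$\Gamma\le\alpha(\tau G_n+\sqrt\tau\sigma+\tau L\Gamma).$$

Since $\alpha\tau L\le1/(2P)\le1/2$, we get $\|\eta\|_{L^2}\le L\Gamma\le2\alpha\tau L(G_n+\nu)\le(G_n+\nu)/P$. ∎

### B.2 Proof of Lemma 3

**Lemma 3.** *Both rules satisfy $\|\mathbb Ee\|^2\le CW/P^2$. In addition,*

$$\mathbb E\|e\|^2\le C\frac WP\quad\text{(pooled)},\qquad\mathbb E\|e\|^2\le C\Big(\frac W{P^2}+\frac{\nu\sqrt W}{NP}\Big)\quad\text{(per-client)}.$$

*Proof.* Let $x$ be the update of a uniformly drawn client. Lemma 2 gives $\mathbb E\|x\|^2\le8W$ and $\|\mathbb Ex-\nabla f(y)\|\le\sqrt{2W}/P$.

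*Pooled rule.* The input to every slot has the law of $x$. Hence $\mathbb Eg=\mathbb E\bar Q(x)$, and (1) bounds the bias.

Let $\varphi_i(n)$ be the mean output of slot $i$ at client $n$, centered over uniform $n$. Distinct slots $i,k$ of one round go to distinct clients $n_i,n_k$, so

$$\mathbb E\langle\varphi_i(n_i),\varphi_k(n_k)\rangle=-\frac{\mathbb E\langle\varphi_i(n),\varphi_k(n)\rangle}{N-1}.$$

Summing within the round gives $\mathbb E\|\sum_i\varphi_i(n_i)\|^2\le2\sum_i\mathbb E\|\varphi_i(n)\|^2$, which is trivial if $N=1$. Rounds are independent, and messages are independent given the clients. By (2),

$$\operatorname{Var}g\le\frac2{M^2}\sum_i\mathbb E\|Q_i(x)\|^2\le\frac{80W}P.$$

*Per-client rule.* Generate independent updates $x_{n,i}$ for all clients and slots, independently of participation. The complete average $g^\circ=\frac1{NM}\sum_{n,i}Q_i(x_{n,i})$ also has mean $\mathbb E\bar Q(x)$. Lemma 2 gives $\|x_{n,i}-\nabla f_n(y)\|_{L^2}\le2\nu+G_n/P$, and the law of $x_{n,i}$ does not depend on $i$. By (3),

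$$\operatorname{Var}g^\circ\le\frac1{(NM)^2}\sum_{n,i}\mathbb E\|Q_i(x_{n,i})-Q_i(\nabla f_n(y))\|^2\le\frac C{NP}\Big(\nu\sqrt W+\frac WP\Big).$$

The number of appearances of a client is binomial with mean at least $4M$. By Chernoff's bound, it is below $M$ with probability at most $\exp(-M)$. Jensen's inequality and (2) give

$$\mathbb E\|g-g^\circ\|^2\le40\omega W\exp(-M)\le40W/P^2.$$

Both claims for $g$ follow. ∎

### B.3 Proof of Lemma 4

**Lemma 4.** *Let $\Psi=f(\theta)-f^*+\frac\mu2\|z-\theta^*\|^2$. A step of Algorithm 1 satisfies $f(y)-f^*\le4\Psi$ and*

$$\mathbb E\Psi^+\le\Big(1-\frac{3a}4\Big)\Psi+\frac{\mathbb E\|e\|^2}{2L}+\frac{\|\mathbb Ee\|^2}{aL}.$$

*Proof.* Put $w=(1-a)z+ay$. Then $\theta^+-y=a(z^+-w)$ and $La^2=\mu/2$. Smoothness and strong convexity give

$$f(\theta^+)-f^*\le(1-a)(f(\theta)-f^*)-\frac{a\mu}2\|y-\theta^*\|^2+a\langle\nabla f(y),z^+-\theta^*\rangle+\frac\mu4\|z^+-w\|^2.$$

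The projection inequality gives

$$a\langle g,z^+-\theta^*\rangle\le\frac\mu2\big(\|w-\theta^*\|^2-\|z^+-\theta^*\|^2-\|z^+-w\|^2\big).$$

Combine these with $\|w-\theta^*\|^2\le(1-a)\|z-\theta^*\|^2+a\|y-\theta^*\|^2$ to obtain

$$\Psi^+\le(1-a)\Psi-\frac\mu4\|z^+-w\|^2-a\langle e,z^+-\theta^*\rangle\le(1-a)\Psi+\frac{a^2}\mu\|e\|^2-a\langle e,w-\theta^*\rangle.$$

The point $w$ is a convex combination of $\theta$ and $z$, so $\|w-\theta^*\|^2\le2\Psi/\mu$. The last term therefore has expectation at most $a\Psi/4+2a\|\mathbb Ee\|^2/\mu$. This proves the recursion.

Finally, smoothness gives

$$f(y)-f^*\le2(f(\theta)-f^*)+L\|y-\theta\|^2\le2\Psi+\frac\mu2\|z-\theta\|^2\le4\Psi.\qquad∎$$

### B.4 Proof of Theorem 1

Convexity and smoothness of the $f_n$ give $\frac1N\sum_n\|\nabla f_n(y)-\nabla f_n(\theta^*)\|^2\le2L(f(y)-f^*)$. Hence

$$W\le2V+16L\Psi,\qquad\nu\sqrt W\le4\nu\sqrt V+2L\Psi.$$

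Insert Lemma 3 into Lemma 4. Since $P_t\ge C_1/a$, the error terms proportional to $\Psi$ total at most $C\Psi/P_t\le a\Psi/4$. Thus

$$\mathbb E\Psi_{t+1}\le\Big(1-\frac a2\Big)\mathbb E\Psi_t+\frac CL\begin{cases}V/P_t&\text{(pooled)},\\ \nu\sqrt V/(NP_t)+V/(aP_t^2)&\text{(per-client)}.\end{cases}$$

For $q\in\{1,2\}$ we have $(1-a/2)(1-a/8)^{-q}\le1-a/4$, so

$$\sum_{t<I}(1-a/2)^{I-1-t}P_t^{-q}\le\frac4{a\bar P^q}.$$

Also $\Psi_0\le2\Delta$ and $(1-a/2)^I\le2\exp(-cK/(\sqrt\kappa+\rho\kappa))$. Unrolling the recursion and substituting $\bar P$, $\rho$ and $La^2=\mu/2$ gives (4) and (5).

The number of rounds is at most

$$\sum_t(1+\rho P_t)\le I(1+2\rho P_{\min})+8\rho\bar P/a\le K.\qquad∎$$

## C Proof of Theorem 2

Smoothness gives

$$f(\theta_{t+1})\le f(\theta_t)-\frac{\|\nabla f(\theta_t)\|^2-\|e_t\|^2}{2L}.$$

Assumption 4 gives $W\le V+\beta^2\|\nabla f\|^2$ and $\nu\sqrt W\le2\nu\sqrt V+\beta^2\|\nabla f\|^2$. For $P\ge C_1\beta^2$, Lemma 3 then yields

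$$\mathbb E\|e_t\|^2\le\tfrac12\mathbb E\|\nabla f(\theta_t)\|^2+C(A_1/P+A_2/P^2).$$

Here $(A_1,A_2)=(V,0)$ for the pooled rule and $(\nu\sqrt V/N,V)$ for the per-client rule.

If $I\ge1$, then $I\ge K/(2+2\rho P)$, and summation gives

$$\mathbb E\|\nabla f(\hat\theta)\|^2\le\frac{8L\Delta(1+\rho P)}K+C\Big(\frac{A_1}P+\frac{A_2}{P^2}\Big).$$

If $I=0$, the same bound follows from $\|\nabla f(\theta_0)\|^2\le2L\Delta$. We may assume $\Delta>0$, since otherwise $\theta_0$ is optimal. The theorem follows on choosing

$$P=\Big\lceil C_1\beta^2+\Big(\frac{A_1K}{\rho L\Delta}\Big)^{1/2}+\Big(\frac{A_2K}{\rho L\Delta}\Big)^{1/3}\Big\rceil.\qquad∎$$

## D Proof of Theorem 3

### D.1 Proof of Lemma 5

**Lemma 5.** *Let $Y$ have density at most $4|y|^{-3}$. Let $Z$ consist of an $r$-bit function $H$ of $Y$, together with the cell of an affine function of $Y$ in a partition indexed by $H$. For either class of codes, $\mathbb E(\mathbb E[Y|Z])^2\le C2^r\ell$. If $Z=H$, the bound is $16\cdot2^r$.*

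*Proof.* We have $\Pr(|Y|>t)\le4/t^2$. For an event $E$ of probability $p$,

$$\mathbb E[|Y|\mathbf 1_E]\le\int_0^\infty\min(p,4/t^2)\,dt=4\sqrt p.$$

Each value of $Z$ therefore contributes $(\mathbb E[Y\mathbf 1_E])^2/p\le16$. This settles general codes and the case $Z=H$.

For uniform codes, fix a value of $H$. The induced partition of the $Y$-axis is trivial or has equally spaced thresholds, say with spacing $h$. At most five cells are unbounded or meet $(-h,h)$, and they contribute at most 80. On the remaining cells, $|y|$ lies in $[u,(1+2^b)u]$ for some $u\ge h$. By Cauchy–Schwarz, these contribute at most

$$\mathbb E\big[Y^2\mathbf 1\{u\le|Y|\le(1+2^b)u\}\big]\le8\log(1+2^b).$$

Sum over the $2^r$ values of $H$. ∎

### D.2 Proof of Lemma 6

The next lemma bounds the benefit of choosing a code after seeing the data.

**Lemma 6.** *Let the tuples $(S_j,Z_j^1,\dots,Z_j^{2^r})$ be independent over $j$, with $|S_j|\le B$ and each $Z_j^k$ finite-valued. Suppose $\sum_j\mathbb E(\mathbb E[S_j|Z_j^k])^2\le\Phi$ for every $k$. Then, for any random index $H$,*

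$$\mathbb E\big\|\mathbb E[S\mid H,Z^H]\big\|^2\le4\Phi+5B^2r.$$

*Proof.* We may assume $B>0$. Put $\bar S^k=\mathbb E[S|Z^k]$. Its coordinates are independent and bounded by $B$. Since $\exp(t)\le1+2t$ on $[0,1]$, we have $\mathbb E\exp(\|\bar S^k\|^2/B^2)\le\exp(2\Phi/B^2)$. Jensen's inequality gives

$$\mathbb E\|\bar S^H\|^2\le\mathbb E\max_k\|\bar S^k\|^2\le2\Phi+B^2r\log2.$$

Given $Z^k=z$, the coordinates of $S-\bar S^k$ are independent, centered and confined to intervals of length $2B$. Hoeffding's lemma gives, for every vector $u$,

$$\mathbb E\big[\exp\langle u,S-\bar S^k\rangle\mid Z^k=z\big]\le\exp(B^2\|u\|^2/2).$$

Let $p_{k,z}=\Pr(H=k\mid Z^k=z)$. Conditioning also on $H=k$ multiplies this bound by at most $1/p_{k,z}$. Applying Jensen's inequality and optimizing $u$ gives

$$\big\|\mathbb E[S-\bar S^k\mid H=k,Z^k=z]\big\|^2\le2B^2\log(1/p_{k,z}).$$

Finally,

$$\mathbb E\log(1/p_{H,Z^H})\le\log\sum_{k,z}\Pr(Z^k=z)=r\log2.$$

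Combining the two parts gives the bound $4\Phi+6B^2r\log2$. ∎

### D.3 Proof of the Lower Bound

**Hard problems.** Translate so that $\theta_0=0$. Fix $A\ge2$. For $|v|\le1/A$, let

$$p_v(y)\propto\exp(vy)|y|^{-3}\qquad(1\le|y|\le A).$$

The normalizer lies between $3/4$ and $\exp(1)$, so $\exp(-2)\le|y|^3p_v(y)\le4$ on the support. The mean $m(v)$ satisfies $m(0)=0$ and

$$c\log A\le m'(v)=\operatorname{Var}_vY\le\mathbb E_vY^2\le8\log A.$$

Given $(v_1,\dots,v_d)$, let the stochastic gradient be $\mu\theta-X$, where $X_j=\gamma\varepsilon_jY_j$. Here $\varepsilon_j\sim\mathrm{Bernoulli}(1/\tau)$ and $Y_j\sim p_{v_j}$ are all independent, and $\gamma^2=\sigma^2\tau/(8d\log A)$. Then

$$\mathbb E\|X\|^2\le\sigma^2,\qquad\theta_j^*=\frac{\gamma m(v_j)}{\mu\tau},\qquad\|\theta^*\|^2\le\frac{8\nu^2\log A}{\mu^2A^2}\le D^2.$$

**Information in a message.** Give the estimator all protocol randomness and all masks $\varepsilon$. Their law does not depend on $v$. Condition on them and on earlier messages.

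Consider one client's message $Z$. Let $\tau_j$ count its local steps $t$ with $\varepsilon_{tj}=1$. The score of its data for $v_j$ is

$$S_j=\sum_{t:\ \varepsilon_{tj}=1}(Y_{tj}-m(v_j)),$$

and the score of the message is $\mathbb E[S_j|Z]$.

If all other draws are fixed, then $x_j$ is affine in $Y_{tj}$ and the other coordinates of $x$ are constant. Cauchy–Schwarz, conditional Jensen and Lemma 5 give

$$\mathbb E(\mathbb E[S_j|Z])^2\le\tau_j\sum_{t:\ \varepsilon_{tj}=1}\mathbb E\big(\mathbb E[Y_{tj}\mid Z,\text{other draws}]\big)^2\le C\tau_j^22^r\ell.\tag{8}$$

Let $Z_j^k$ be the cell of $x_j$ under code $k$. Applying (8) to a single code shows that Lemma 6 holds with $\Phi=C\ell\sum_j\tau_j^2$ and $B=2A\max_j\tau_j$.

The variable $\tau_j$ is binomial with mean one. Thus $\mathbb E\tau_j^2\le2$ and $\mathbb E\tau_j^8\le C$, and so $\mathbb E\max_j\tau_j^2\le Cd^{1/4}$. Averaged over masks and coordinates, the Fisher information of a message is therefore at most

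$$F=C\min\{\log A,\ 2^r\ell,\ \ell+A^2rd^{-3/4}\}.$$

The first entry is the information in the unquantized data.

Given the revealed randomness, the transcript is finite-valued. Each of its probabilities is smooth in $v$ and is either always positive or always zero. The message scores are martingale differences, so their informations add.

**From information to risk.** The van Trees inequality (Gill and Levit 1995) states that

$$\mathbb E(\hat\psi-\psi(v))^2\ge\frac{(\mathbb E\psi'(v))^2}{\mathbb E\mathcal I(v)+\mathcal I_0}.$$

Here $\psi$ is smooth, $\mathcal I$ is the Fisher information of the observation, and $\mathcal I_0$ is that of a smooth prior density vanishing at the ends of its interval.

Give the $v_j$ independent priors with density $A\cos^2(\pi Av/2)$ on $[-1/A,1/A]$, for which $\mathcal I_0=\pi^2A^2$. Apply the inequality to each $\theta_j^*$ given the other parameters. Then use Jensen's inequality over those parameters and over $j$. Since $(\partial\theta_j^*/\partial v_j)^2\ge c\nu^2\log A/(d\mu^2)$,

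$$\sup_v\mathbb E\|\hat\theta-\theta^*\|^2\ge\frac{c\nu^2\log A}{\mu^2(sKF+A^2)}.$$

For $sK\ge d^{1/4}$, the choices $A=2$, $A=2d^{1/8}$ and $A=2\sqrt{sK}$ give the three terms of (6). They use the first, third and second entries of $F$, respectively. The largest of the three terms is at least a third of their sum.

An arbitrary $r$-bit message is a header alone, so (8) gives $F\le C2^r$. Taking $A=2\sqrt{sK}$ proves the last claim of the theorem. ∎

### D.4 Proof of the Upper Bound

For general codes, use the thresholds $0$ and $\pm2^kh$ for $0\le k<2^{b-1}-1$. They give $2^b$ cells and support the same decoder with the larger value of $\ell$.

Let $\mathcal X$ be the ball of radius $D$ about $\theta_0$. All queries lie in $\mathcal X$, so $W\le U^2:=\nu^2+4L^2D^2$. Set

$$w=\lceil2^{-r}\log_2(sKU/\nu)\rceil,\qquad\omega=1+\Big\lceil\frac{w+\frac12\log_2d}{\ell}\Big\rceil.$$

The client takes $\lambda$ to be the largest of the numbers $2^{kw}\nu$, $0\le k<2^r$, that does not exceed $\|x\|$. If there is none, it takes $\lambda=\nu$. The header is $k$.

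We have $\lambda\le\max(\|x\|,\nu)$ and $\max\mathcal G\ge2^w\lambda$. The indicator in (1) can thus be nonzero only if

$$\|x\|>2^{2^rw}\nu\ge sKU\ge PU.$$

Its expected contribution is at most $\mathbb E\|x\|^2/(PU)\le8\sqrt W/P$. The right side of (2) has expectation at most $41\omega W$. So the pooled part of Lemma 3 holds with larger constants, and (4) follows with this $\omega$.

For $K\ge U/\nu$, this $\omega$ is at most a constant times the factor in (6). It is also at most $C\log(2dsK)$, uniformly in $b$ and $r$. Since $\Delta\le LD^2/2$, we have $E_K\le\nu^2/(\mu sK)$ for $K\ge K_0$. ∎

## E Proof of Theorem 4

Take $\theta_0=0$. Let

$$\mathcal J=\{j:d^{3/4}\le j\le d\},\qquad\Lambda=\sum_{j\in\mathcal J}\frac1j\asymp\log d,\qquad w_j=\frac1{j\Lambda}.$$

Let $\phi(t)=\min\{1,\max\{0,2-|t|\}\}$. For $j\in\mathcal J$, coordinate $j$ of client $n$'s stochastic gradient is

$$2\mu\theta_j+(-1)^n\zeta\sqrt{w_j}-\sigma\sqrt{w_j}\;\phi\Big(\frac{\mu\theta_j}{\sigma\sqrt{w_j}}\Big)\xi_j,$$

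where the $\xi_j\in\{\pm1\}$ are independent with means $v_j\in[-\frac12,\frac12]$. The other coordinates are $2\mu\theta_j$.

The mean gradient is separable with slopes in $[\mu,3\mu]$, and the variance is at most $\sigma^2$. The minimizer has $\theta_j^*=\sigma\sqrt{w_j}\,v_j/(2\mu)$ on $\mathcal J$ and is zero elsewhere. The heterogeneity equals $\zeta$.

The value $x_j$ depends on $\xi_j$ only when $|\mu y_j|<2\sigma\sqrt{w_j}$. In that case $x_j$ lies within $5\sigma\sqrt{w_j}$ of $(-1)^n\zeta\sqrt{w_j}$. So, under a fixed BIQ code, the cell of $x_j$ depends on $\xi_j$ only if some threshold $t$ satisfies

$$(\zeta-5\sigma)\sqrt{w_j}\le|t|\le(\zeta+5\sigma)\sqrt{w_j}.$$

For each $t$, these indices $j$ lie in an interval whose endpoints have ratio $\big(\frac{\zeta+5\sigma}{\zeta-5\sigma}\big)^2$. Their total weight is at most $C(\sigma/\zeta+d^{-3/4})/\Lambda\le C\sigma/(\zeta\Lambda)$. All coordinates share the same $2^b-1$ thresholds.

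The scores $S_j=\xi_j/(1+v_j\xi_j)$ are centered and bounded by 2. Lemma 6 therefore applies to the variables $\sqrt{w_j}S_j$ with

$$\Phi=\frac{C2^b\sigma}{\zeta\Lambda},\qquad B^2=\frac{4d^{-3/4}}\Lambda.$$

Since $rd^{-3/4}\le d^{-1/4}\le\sigma/\zeta$, we have $B^2r\le C\Phi$. Adding over the $sK$ messages, the Fisher informations $\mathcal I_j$ of the transcript satisfy

$$\sum_jw_j\mathcal I_j\le CsK\,\frac{2^b\sigma}{\zeta\Lambda}.$$

Use the priors $2\cos^2(\pi v)$, whose information is $4\pi^2$. The van Trees inequality and Jensen's inequality with weights $w_j$ give

$$\sup_v\mathbb E\|\hat\theta-\theta^*\|^2\ge\frac{\sigma^2/(4\mu^2)}{CsK2^b\sigma/(\zeta\Lambda)+4\pi^2}\ge c\,2^{-b}\frac{\sigma\zeta\log d}{\mu^2sK}.\qquad∎$$

**A finite header for (5).** Suppose $\nu>0$ and $\mathcal X$ is a ball on which $W\le U^2$, with $\nu$ and $U$ known. Before encoding, the client projects $x$ onto the ball of radius $\sqrt N\,sKU$ about the origin, which contains $\nabla f_n(y)$. It then shrinks $x$ so that its norm is rounded down to a multiple of $\nu/(sK)$. The range now takes $O(\log(2NsKU/\nu))$ bits.

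This operation does not increase $\|x\|$. Since $P\le sK$, it increases $\|x-\nabla f_n(y)\|$ by at most $\nu/P$ and moves $x$ by at most $\nu/P+\|x\|^2/(PU)$. The estimates used in Lemma 3 therefore hold with larger constants, and so does (5).
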